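\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\DL}{\ensuremath{\mathcal{ALCHIQ}\mathit{br}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\msf}[1]{\mathsf{#1}}
\newcommand{\atleast}[3]{{\geq}#1\,#2.#3}
\newcommand{\atmost}[3]{{\leq}#1\,#2.#3}

\title{Monitoring Change in Graph-structured Data:\\
Constant Time or OMv-Hardness for Counting and Testing\\
Nominal-free Description Logic Concepts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graph-structured data that changes by insertions and deletions of
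single facts, and ask which Description Logic concepts can be monitored at a
cost that does not grow with the data. We consider two tasks. One is to count
the instances of a fixed concept, such as the nodes that violate a TBox. The
other is to test whether a given node is an instance, as needed to evaluate the
condition of an action. We classify both tasks for all concepts of \DL, which
has negation, inverse roles, qualified number restrictions and role operators,
but no nominals. For each concept and each task, either there is a deterministic
algorithm with constant worst-case time per operation, or, assuming the online
matrix-vector (OMv) conjecture, there is none with amortized time
$O(N^{1/2-\varepsilon})$ on data of size $N$. Every hard case has a witness made
of finite trees, and deciding whether a witness exists is
\textsc{PSpace}-complete for numbers in unary. The results carry over to data
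with functional roles and other upper bounds on degrees.
\end{abstract}

\section{Introduction}

Graph-structured data (GSD) is updated all the time, usually by operations that
touch a tiny part of a large graph. Description Logics (DLs) are well suited for
stating what such data should look like, since a finite DL interpretation is
just a labeled graph. Ahmetaj, Calvanese, Ortiz and \v{S}imkus~\cite{ACOS14}
took this view to develop a framework for evolving GSD, in which one expressive
DL supplies both the integrity constraints and the conditions of actions. They
proved that it is decidable whether an action preserves the constraints on every
database.

Such an analysis leaves work to be done at run time. The conditions of an action
must be evaluated whenever it is executed, and if an action may break the
constraints, one has to keep track of the damage. Both jobs can be expensive
even when a single fact changes, because a node can have arbitrarily many
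neighbors. A designer therefore needs answers to the following questions:
\begin{itemize}
\item For which constraints can the number of violations be kept up to date in
  constant time per change?
\item Which conditions can be evaluated at any given node in constant time, at a
  constant overhead per change?
\item Can these cases be recognized statically, before there is any data?
\end{itemize}

Questions of this kind have been answered for unions of conjunctive queries
\cite{BKS17,BKS18}, which have neither negation nor counting. Constant time is
also known to be achievable for all first-order queries if the degree of the
data is bounded~\cite{BKS18b}. Neither result covers DL constraints on arbitrary
graphs.

In this paper we answer the three questions, for updates of single facts, in the
logic of~\cite{ACOS14} without nominals. Our lower bounds assume the OMv
conjecture~\cite{HKNS15}, and all time bounds are for a fixed concept. We first
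consider \emph{counting} the instances of a concept. We identify an obstruction,
called a \emph{coupling}, in which two nodes of potentially high degree jointly
affect the count. If a concept has a coupling, then time $O(N^{1/2-\varepsilon})$
per operation would refute the conjecture. If it has none, then constant time
suffices (Theorem~\ref{thm:count}). We then prove a dichotomy with the same
bounds for \emph{testing} whether a node is an instance, using a different
obstruction, called a \emph{fan} (Theorem~\ref{thm:test}). Under the conjecture,
a simple grammar generates, up to equivalence, exactly the concepts that can be
tested in constant time (Theorem~\ref{thm:syntax}). Finally, we show that
detecting either obstruction is \textsc{PSpace}-complete for numbers in unary
(Theorem~\ref{thm:pspace}), and we extend the dichotomies to data that obeys
upper bounds on degrees (Theorem~\ref{thm:bounds}). To our knowledge, these are
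the first dichotomies for evaluation under updates, on unrestricted graphs, for
a query language with arbitrarily nested negation and counting.

The main difficulty is to get an algorithm from the mere absence of an
obstruction. An easy concept may have hard subconcepts, and hard contributions
of different nodes may cancel. Our algorithms therefore do not maintain the
subconcepts. They maintain a coloring in which a node passes information only
along edges whose color is rare at that node. We show that, in the absence of an
obstruction, whatever this coloring fails to see can be replaced by fixed
default data.

The basic properties of the coloring are proved in Section~\ref{sec:colors}. The
remaining proofs are in the appendix.

\section{An Expressive DL for Querying GSD}

The \emph{roles} and \emph{concepts} of \DL\ are built from role names $p$ and
concept names $A$:
\[
 r \longrightarrow p \mid r^- \mid r\cup r \mid r\setminus r \mid r|_C,
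 \qquad
 C \longrightarrow \top \mid A \mid \neg C \mid C\sqcap C \mid \atleast{n}{r}{C}.
\]
This is the language of~\cite{ACOS14} without nominals and singleton roles. For
convenience we allow the inverse of a complex role. The constructors $\sqcup$,
$\exists$, $\forall$ and $\leq$ are abbreviations. The semantics is standard,
and $r|_C$ consists of the pairs in $r$ whose second element is in $C$. All
interpretations in this paper are finite.

A \emph{TBox} is a conjunction of inclusions $C_1\sqsubseteq C_2$ and
$r_1\sqsubseteq r_2$. The nodes that \emph{violate} it are the instances of a
single concept, namely the union of the corresponding concepts
$C_1\sqcap\neg C_2$ and $\exists(r_1\setminus r_2).\top$.

From now on we fix a concept $C$ and ignore the names that do not occur in it.
We may assume that it contains a role name. Let $q$ be the least positive
integer that bounds the \emph{depth} of $C$, that is, the nesting of number
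restrictions, including nesting through roles. Let $c$ be the least positive
integer that bounds the numbers in $C$. Two numbers \emph{agree up to} $c$ if
they are equal or both at least $c$. We write $F(\I)=|C^{\I}|$. The \emph{type}
$\tp(x)$ of an element $x$ is the set of subconcepts of $C$ that hold at $x$.

We treat interpretations as graphs. The label $\lambda(x)$ of a node is the set
of concept names that hold at it. The label $\lambda(x,y)$ of a pair is the set
of role names and inverse role names that contain it. An \emph{arc} from $x$ is
a pair $e=(x,y)$ with nonempty label, and its \emph{reverse} is $\bar e=(y,x)$.
The two form an \emph{edge}, and a loop is its own reverse. Distances and cycles
refer to edges. A \emph{tree} is a finite connected graph without loops and
cycles. The \emph{unraveling} of a graph at $x$ to a given depth is the tree of
all walks from $x$ up to that length in which no arc is directly followed by its
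reverse.

Let $e=(x,y)$ be an arc of a tree. The \emph{branch behind} $e$ is the component
of $y$ that remains when this edge is removed, with root $y$ and entering label
$\lambda(e)$. We call it a branch \emph{at} $x$, and call $x$ its \emph{parent}.
Its \emph{downward} arcs are $e$ and its arcs that point away from $x$. Its
\emph{children} are the branches behind the downward arcs from $y$.

For branches $B,B'$, we write $B\equiv_0B'$ if their entering labels and root
labels coincide. We write $B\equiv_{i+1}B'$ if in addition their numbers of
children in each $\equiv_i$-class agree up to $c$. Each $\equiv_{i+1}$ refines
$\equiv_i$. Hence replacing a branch inside $B$ by an $\equiv_q$-equivalent one
preserves the $\equiv_q$-class of $B$. Let $E$ be the finite number of
$\equiv_q$-classes.

An assignment of sets of subconcepts to nodes is \emph{consistent at} $x$ if it
obeys at $x$ the semantic clause of every subconcept. We use the following
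elementary facts.

\begin{lemma}\label{lem:types}\leavevmode
\begin{enumerate}
\item[(a)] Consistency at $x$ depends only on $\lambda(x)$, the set at $x$, and
  the numbers, up to $c$, of arcs $(x,y)$ with a given label and a given set at
  $y$. The only assignment consistent everywhere is $\tp$, and $\tp(x)$ depends
  only on the subgraph within distance $q$ of $x$.
\item[(b)] A branch $B$ and a set $\tau$ at its parent determine a unique
  assignment that is consistent at all nodes of $B$. Its value at the root
  depends only on $\tau$ and the $\equiv_q$-class of $B$. Its values at distance
  more than $q$ from the parent do not depend on $\tau$.
\item[(c)] In a tree, $\tp(x)$ is determined by $\lambda(x)$ and the numbers, up
  to $c$, of branches at $x$ in each $\equiv_q$-class.
\end{enumerate}
\end{lemma}

\section{Monitoring Graph Structured Data}

An \emph{update} inserts or deletes one fact. In the action language
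of~\cite{ACOS14}, the updates are $A\oplus\{o\}$, $A\ominus\{o\}$,
$p\oplus\{(o,o')\}$ and $p\ominus\{(o,o')\}$, where $o,o'$ name arbitrary nodes.

\begin{definition}[Monitoring problems]
An interpretation $\I$ has the fixed domain $\{1,\dots,n_0\}$, and initially no
facts. It undergoes a sequence of updates, interleaved with queries of one of
the following kinds. Each query must be answered before the next operation is
revealed.
\begin{description}
\item[(Count)] What is $|C^{\I}|$?
\item[(Test)] Given a node $o$, is $o\in C^{\I}$?
\end{description}
\end{definition}

Problem (Count) covers the number of violations of a TBox, and (Test) covers the
conditions $o:C$ of actions. They also cover previews of bulk actions. If an
action $\alpha$ has no conditions, nominals or singleton roles, then the
regression of~\cite[Theorem~2]{ACOS14} gives an \DL\ concept whose instances are
the nodes that would be in $C$ after executing~$\alpha$.

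We use the machine model of~\cite{BKS17}, a RAM with words of logarithmic length
and zero-initialized arrays that may be indexed by pairs. We need such an array
only to find the record of an arc from its endpoints. Initialization may take
time $O(n_0)$. The \emph{size} $N$ of the data is $n_0$ plus the largest number
of facts present at any time.

In the \emph{OMv problem} one receives a Boolean $n\times n$ matrix $M$ and then
$n$ vectors $t$, and must output each Boolean product $Mt$ before seeing the
next vector. The \emph{OMv conjecture} says that total time $O(n^{3-\varepsilon})$
is impossible for every $\varepsilon>0$. It implies the same bound for the
\emph{OuMv problem}, where one receives $n$ pairs $s,t$ and outputs the Boolean
products $s^{\mathsf T}Mt$~\cite{HKNS15}.

\begin{definition}
A monitoring problem is \emph{constant-time} if a deterministic algorithm solves
it in worst-case time $O(1)$ per operation. It is \emph{OMv-hard} if, for every
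$\varepsilon>0$, an algorithm with amortized time $O(N^{1/2-\varepsilon})$ per
operation would refute the OMv conjecture. Hidden constants may depend on $C$.
\end{definition}

\begin{example}\label{ex:orders}
A database links each order to at most one supplier by $\msf{from}$, and to at
most one warehouse by $\msf{to}$. Foreign goods should not be sent to inland
warehouses, so the offending orders are the instances of
\[
 C_1=\exists\msf{from}.\msf{Foreign}\sqcap\exists\msf{to}.\msf{Inland}.
\]
Two lookups suffice to test $C_1$. Counting is OMv-hard: create an order from
supplier $i$ to warehouse $j$ whenever $M_{ij}=1$, and write $s$ and $t$ into
$\msf{Foreign}$ and $\msf{Inland}$. Now consider
\[
 C_2=\msf{Urgent}\sqcap
 \exists\msf{from}.(\msf{Foreign}\sqcap\atmost{1}{\msf{from}^-}{\msf{Urgent}})
 \sqcap\exists\msf{to}.\msf{Inland}.
\]
This concept can be counted in constant time. A foreign supplier with exactly
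one urgent order marks that order, each warehouse counts its marked orders, and
we keep the sum over the inland warehouses.
\end{example}

\begin{example}\label{ex:cancel}
Counting can also be easier than testing. Let $D=\exists p.A$ with $p$
unrestricted. Testing $D$ is OMv-hard, since $p$ can hold the matrix and $A$ the
vector. Suppose that $h$ and $h^-$ are functional, and let
\[
 C_3=(L\sqcap D\sqcap\exists h.\neg L)\sqcup
     (\neg L\sqcap\exists h^-.(L\sqcap\neg D)).
\]
Testing $C_3$ is as hard as testing $D$. But each $h$-edge from $L$ to $\neg L$
contributes exactly one instance, so counting $C_3$ takes constant time.
\end{example}

Theorem~\ref{thm:bounds} will show how to absorb the functionality assumptions
of these examples into the concepts. Until then, the data is unconstrained.

\section{Capturing What a Node Can See}\label{sec:colors}

A supplier in Example~\ref{ex:orders} cannot afford to inform all its orders of
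a change. It can inform its urgent order, but only after the orders have told it
which of them are urgent. Our central tool repeats this exchange for a fixed
number of rounds. Let $m=2cE$.

\begin{definition}[Colors]
For $k\ge0$ we define \emph{colors of index $k$}, written $\kappa_k(e)$ for arcs
and $\chi_k(x)$ for nodes.
\begin{itemize}
\item $\kappa_0(e)=\lambda(e)$.
\item $\chi_k(x)$ consists of $\lambda(x)$ and, for each arc color of index $k$,
  the number up to $m+1$ of arcs from $x$ with that color.
\item An arc $e$ from $x$ is \emph{$k$-heavy} if more than $m$ arcs from $x$
  have color $\kappa_k(e)$, and \emph{$k$-light} otherwise. Its \emph{message}
  $\mu_k(e)$ is $\bot$ in the first case and $\chi_k(x)$ in the second.
\item $\kappa_{k+1}(e)=(\kappa_k(e),\mu_k(e),\mu_k(\bar e))$.
\end{itemize}
For $k\ge1$, the arc $e$ is \emph{$k$-hidden} if $\bar e$ is $(k-1)$-heavy, that
is, if the last entry of $\kappa_k(e)$ is $\bot$.
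\end{definition}

There are finitely many colors of each index. The color $\kappa_k(e)$ determines
$\kappa_j(e)$ and $\kappa_j(\bar e)$ for $j\le k$. An arc that is heavy or
hidden for some index is so for all smaller indices at which the notion is
defined. Every node has boundedly many $k$-light arcs. Colors are preserved near
the root of a sufficiently deep unraveling, so each color that occurs in a graph
also occurs in a tree.

\begin{lemma}\label{lem:maintain}
For fixed $k$, the colors of index at most $k$ can be maintained in constant
worst-case time per update, together with a list and a counter of the arcs of
each color from each node.
\end{lemma}

\begin{proof}
We treat the indices in increasing order. An update changes one node label, or
it creates, removes or recolors at most two arcs at index $0$. Suppose it does
this to at most $h$ arcs at index $j$. We move these arcs between the doubly
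linked lists. The color $\chi_j$ can change only at their sources and at the
relabeled node. The message of any other arc can change only if the arc starts
at one of these nodes and is $j$-light before or after the update. Its list then
has at most $m+h$ entries. Scanning these short lists finds all changes of
$\mu_j$, and hence the boundedly many changes of $\kappa_{j+1}$.
\end{proof}

A branch \emph{fits} a color $\kappa$ if, in some tree, a copy of it lies behind
an arc of color $\kappa$. Branches that fit the same color can be exchanged.

\begin{lemma}\label{lem:exchange}
Let $\kappa$ have index $k$. At a node $x$ of a tree, remove some branches that
lie behind arcs of color $\kappa$, and attach some branches that fit $\kappa$.
Suppose that the number of arcs of color $\kappa$ from $x$, counting the new
arcs as such, stays the same up to $m+1$. Then the new arcs from $x$ do get
color $\kappa$. All other nodes and arcs have the same colors of index at most
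$k$ as in the tree they came from.
\end{lemma}

\begin{proof}
We use induction on $j\le k$. The claim holds for $\kappa_0$. If it holds for
$\kappa_j$, then all numbers recorded by $\chi_j$ are preserved, so it holds for
$\chi_j$. A message $\mu_j(e)$ is determined by $\kappa_j(e)$ and the color
$\chi_j$ of the source of $e$. Thus $x$ sends along a new arc the message that
it used to send along arcs of color $\kappa$, and every other arc carries its
old message. For $j<k$, the two messages on a new edge are therefore the ones
recorded in $\kappa$. This gives the claim for $\kappa_{j+1}$.
\end{proof}

In particular, a branch and the color of index $k$ of its entering arc determine
the colors of index $k$ inside the branch.

\begin{definition}[Swap]
A \emph{$k$-swap} at a $k$-hidden arc $e$ of a tree replaces the branch behind
$e$ by any branch that fits $\kappa_k(e)$.
\end{definition}

By Lemma~\ref{lem:exchange}, a $k$-swap preserves the colors of index at most
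$k$ and can be undone by a $k$-swap. It is also a $j$-swap for $1\le j\le k$.
The next lemma says that, as far as $C$ is concerned, branches of the same color
differ only by swaps.

\begin{lemma}\label{lem:convert}
Let $k\ge1$ and $0\le i\le q$, and let $B$ and $B'$ fit the same color $\kappa$
of index $k+i+1$. In any tree where the entering arc of $B$ has the color of
index $k$ determined by $\kappa$, a sequence of $k$-swaps at downward arcs turns
$B$ into a branch that is $\equiv_i$-equivalent to $B'$.
\end{lemma}

\begin{proof}
We use induction on $i$. If the last entry of $\kappa$ is $\bot$, one swap
replaces $B$ by $B'$. Otherwise the two roots have the same color $\chi_{k+i}$
in the trees that witness the fit. So their labels coincide, which settles the
case $i=0$.

Let $i>0$, and group the children of $B$ and $B'$ by the color of index $k+i$ of
their entering arcs in these trees. Corresponding groups have equal size, or
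both have size at least $m$. We give each child of $B$ a target in the
corresponding group of $B'$. For groups of equal size we use a bijection.
Otherwise we select from each $\equiv_{i-1}$-class $c$ members of the group of
$B'$, or all its members in that class if there are fewer. Each of these at most
$cE$ branches serves as a target once. All remaining targets are taken, with
repetition, from one class that has at least $c$ members in the group. Such a
class exists because $m\ge cE$.

In each $\equiv_{i-1}$-class, the number of targets now agrees up to $c$ with
the number of children of $B'$. By induction, $k$-swaps make each child of $B$
$\equiv_{i-1}$-equivalent to its target. We can treat the children one after the
other, since $k$-swaps preserve the colors of index $k$.
\end{proof}

\section{Counting Violations}

Counting $C_1$ in Example~\ref{ex:orders} is hard because an order depends on a
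supplier and a warehouse together, and both can have any number of further
orders. We now describe this situation for arbitrary concepts.

An arc $(x,y)$ is \emph{redundant} if there are at least $c$ other arcs $(x,y')$
with the same label and with $\tp(y')=\tp(y)$. By Lemma~\ref{lem:types}(a),
removing the branch behind a redundant arc of a tree does not change the types
of the remaining nodes.

A \emph{link} is a tree $W$ with two distinguished leaves $u\neq v$, its
\emph{ends}. Its other nodes are \emph{inner}. For rooted trees $P$ and $Q$, the
tree $PWQ$ is obtained by putting the root of $P$ in place of $u$ and the root
of $Q$ in place of $v$. We write $WQ$ for the branch at $u$ that contains $v$,
and $PW$ for the branch at $v$ that contains $u$.

\begin{definition}[Coupling]
Given a link $W$ and rooted trees $P_0,P_1,Q_0,Q_1$, let $T_{st}=P_sWQ_t$ and
\[
 \delta=F(T_{00})-F(T_{01})-F(T_{10})+F(T_{11}).
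\]
These data form a \emph{coupling} for $C$ if $\delta\neq0$ and, in all four
trees, the arcs from $u$ and from $v$ into $W$ are redundant.
\end{definition}

\begin{theorem}\label{thm:count}
Let $C$ be an \DL\ concept. If $C$ has a coupling, then (Count) is OMv-hard.
Otherwise (Count) is constant-time.
\end{theorem}

For the lower bound we use one copy of $W$ for each nonzero entry of the matrix.
The upper bound rests on the following lemma. Put
\[
 d_\ell=1+(q+2)\max(0,2q+1-\ell)\quad(\ell\ge1),\qquad d=d_1.
\]

\begin{lemma}\label{lem:independent}
Suppose $C$ has no coupling. Let two arcs of a tree $T$ have disjoint branches
behind them, with roots at distance $\ell$, and let $\sigma_1,\sigma_2$ be
$d_\ell$-swaps at these arcs. Then
\[
 F(T)-F(\sigma_1T)=F(\sigma_2T)-F(\sigma_1\sigma_2T).
\]
\end{lemma}

The proof considers a failing pair of swaps at the largest possible distance.
Swaps further out do not affect the failure, and by Lemma~\ref{lem:convert} they
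suffice to turn the four trees into a coupling.

For each arc color $\kappa$ of index $d$ that occurs in a graph, fix a
\emph{default} branch $Z_\kappa$ that fits it. For an arc $e=(x,y)$ of a tree
$T$, define the \emph{pruned branch} $B_e$ recursively. If $e$ is $d$-hidden,
then $B_e=Z_{\kappa_d(e)}$. Otherwise $B_e$ has entering label $\lambda(e)$,
root $y$, and a child $B_{e'}$ for each arc $e'\neq\bar e$ from $y$. Let $T_x$
consist of $x$ with the branch $B_e$ for each arc $e$ from $x$. Let
$T_e=T_{\bar e}$ consist of $B_e$ and $B_{\bar e}$, joined at their roots by an
edge that carries their entering labels.

\begin{lemma}\label{lem:formula}
If $C$ has no coupling, then every tree $T$ satisfies
\[
 F(T)=\sum_{\text{nodes }x}F(T_x)-\sum_{\text{edges }\{e,\bar e\}}F(T_e).
\]
\end{lemma}

The right-hand side uses only information that travels along light arcs. In the
appendix we rewrite it as a sum of local terms, maintain that sum in constant
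time, and show that it equals $F$ on graphs with cycles as well.

\section{Testing Conditions}

A test may follow a bounded number of arcs, so a dependence on a few nodes of
high degree does no harm. It becomes hard when the answer depends on what lies
behind an unbounded number of similar arcs.

\begin{definition}[Fan]
Let $W$ be a link, let $P,Q_0,Q_1$ be rooted trees, and let $w$ be a node of
$P$. For $0\le j\le c$, let $T_j$ be $P$ with $c$ copies of $WQ_0$ and $j$
copies of $WQ_1$ attached at its root $u$. These data form a \emph{fan} for $C$
if
\begin{itemize}
\item in every $T_j$, the arc from each copy of $v$ into its copy of $W$ is
  redundant, and
\item $w$ is an instance of $C$ in exactly one of $T_0$ and $T_c$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:test}
Let $C$ be an \DL\ concept. If $C$ has a fan, then (Test) is OMv-hard.
Otherwise (Test) is constant-time.
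\end{theorem}

The algorithm explores the light arcs around the given node and puts default
branches behind the heavy ones. The next lemma justifies this. Put
$g_\ell=(q+2)\max(0,q-\ell)$ for $\ell\ge0$, and note that $g_\ell\le d$.

\begin{lemma}\label{lem:insensitive}
Suppose $C$ has no fan. Let $w$ and $u$ be nodes at distance $\ell$ in a tree
$T$, and let $\kappa$ have index at least $g_\ell$. Let $T'$ arise by removing
some branches at $u$ that lie behind arcs of color $\kappa$ and do not contain
$w$, and attaching at $u$ some branches that fit $\kappa$. Suppose that $u$ has
more than $m$ arcs of color $\kappa$ both before and after, counting the new
arcs as such. Then $w\in C^T$ iff $w\in C^{T'}$.
\end{lemma}

\subsection{A Syntax for the Easy Conditions}

The unqualified number restrictions familiar from \textit{DL-Lite} can be
maintained by counters. We combine them with a bounded form of role restriction.

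\begin{definition}
\emph{Stored} concepts $S$, \emph{stored} roles $R$ and \emph{navigational}
concepts $D$ are given by
\begin{align*}
 S&\longrightarrow \top\mid A\mid\neg S\mid S\sqcap S\mid\atleast{n}{R}{\top},\\
 R&\longrightarrow p\mid R^-\mid R\cup R\mid R\setminus R\mid
     R|_{S\,\sqcap\,\atmost{n}{R^-}{\top}},\\
 D&\longrightarrow S\mid\neg D\mid D\sqcap D\mid
     (\atmost{n}{R}{\top})\sqcap(\atleast{n'}{R}{D}).
\end{align*}
In the last alternative of the second and third lines, both occurrences of $R$
denote the same role.
\end{definition}

\begin{theorem}\label{thm:syntax}
Problem (Test) is constant-time for navigational concepts, and every \DL\
concept without a fan is equivalent to a navigational one on finite
interpretations. Hence, under the OMv conjecture, (Test) is constant-time for an
\DL\ concept iff it has such an equivalent.
\end{theorem}

\section{Static Analysis of the Monitoring Cost}

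The definitions of couplings and fans place no bound on the trees involved.
Nevertheless, finding out on which side of a dichotomy a concept lies is no
harder than concept satisfiability in $\mathcal{ALC}$.

\begin{theorem}\label{thm:pspace}
Given an \DL\ concept with numbers in unary, it is \textsc{PSpace}-complete to
decide whether it has a coupling. The same holds for fans.
\end{theorem}

Constraints on the data can lower the cost of monitoring. A \emph{degree
constraint} is a conjunction $\K$ of inclusions
$\top\sqsubseteq\atmost{n}{r}{\top}$, where $r$ is a role name or its inverse.
It may leave any role unbounded in either direction. In the monitoring problems
\emph{under} $\K$, we are promised that the data always satisfies $\K$.

\begin{theorem}\label{thm:bounds}
From an \DL\ concept $C$ and a degree constraint $\K$, one can compute in
polynomial time an \DL\ concept $C_\K$ with the following property. Problem
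(Count) for $C$ under $\K$ is OMv-hard if $C_\K$ has a coupling, and
constant-time otherwise. The same holds for (Test) and fans.
\end{theorem}

\section{Related Work}

Checking constraints by looking only at the effects of an update is an old theme
in databases, going back at least to Nicolas~\cite{Nic82}. For GSD, the static
analysis of~\cite{ACOS14} has been carried over to SHACL~\cite{AKOPS25}. These
two works determine the complexity of reasoning about actions. They do not
classify individual constraints by their cost per update. Classifying DL
ontologies one by one, by the data complexity of query answering, is the
approach of Lutz and Wolter~\cite{LW17}.

Closest to our results are those of Berkholz, Keppeler and
Schweikardt~\cite{BKS17,BKS18}. They characterize the conjunctive queries, and
the unions of such queries, that can be counted or tested in constant time,
under the OMv and orthogonal vectors conjectures. We take from them the problem
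setting and the idea of storing a matrix in the data and the vectors in a few
changing facts. Their queries may be cyclic and of any arity, so neither
language contains the other. Their criteria inspect the homomorphic core of a
query, which is not available in the presence of negation. In their
classification, easy counting implies easy testing, whereas
Examples~\ref{ex:orders} and~\ref{ex:cancel} show that our two classes are
incomparable under the OMv conjecture. Later work on conjunctive queries treats
access patterns~\cite{KNOZ22} and aggregation over semirings~\cite{CDOZ26,WH26}.

Several of our tools adapt known ideas. The coloring is a variant of color
refinement~\cite{IL90}. Separating heavy from light values is an established
technique in view maintenance, usually with thresholds that grow with the data;
see~\cite{ACDKO26} and its references. Our threshold is constant, and it is
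applied again to each refined color. The sum over nodes minus the sum over edges
in Lemma~\ref{lem:formula} has the shape of the Bethe free energy~\cite{YFW05}.
The passage from trees to graphs uses finite covers without short cycles, as in
Otto's work on modal logic~\cite{Otto04}.

\section{Conclusions}

We have shown that, under updates of single facts, counting and testing the
instances of an \DL\ concept are each either constant-time or OMv-hard, and that
the two cases can be told apart effectively. The constants in our general
algorithms grow non-elementarily with the concept. It would be useful to know
how far they can be reduced.

We have not classified the problem of reporting only \emph{whether} a TBox
holds. It is constant-time whenever counting the violations is, but it can be
easier. Consider $A\sqsubseteq\forall p.A$ together with
$\neg A\sqsubseteq\forall p.\neg A$. Counting the violations is OMv-hard, since
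a node outside $A$ with two $p$-successors computes the disjunction of their
labels. Yet if each $p$-fact gets a random weight $\omega_{xy}$, the sum
$\sum\omega_{xy}([x\in A]-[y\in A])$ can be maintained in constant time. It is
zero if the TBox holds, and otherwise nonzero with high probability, for updates
chosen independently of the weights. With a nominal linked to all nodes, the
validity of any TBox becomes a special case of both (Count) and (Test). An
extension to nominals would therefore have to classify this problem too. The
cost of executing bulk actions also remains open.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:types}]
Only arcs belong to roles. Whether $(x,y)$ belongs to a role is determined by
$\lambda(x,y)$ and by the values at $x$ and $y$ of the concepts inside the role.
This gives the first sentence of~(a). Induction on subconcepts gives existence
and uniqueness in (a) and (b). It also shows that the value at $x$ of a
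subconcept of depth $i$ depends only on what lies within distance $i$ of $x$.

For the root in (b), we show by induction on $i$ that if $B\equiv_iB'$ and the
sets at the parents agree on subconcepts of depth less than $i$, then the roots
agree on those of depth at most $i$. For $i=0$ the labels suffice. For $i+1$,
the induction hypothesis shows that the roots agree up to depth $i$, and then
that the roots of $\equiv_i$-equivalent children do too. So the numbers of
neighbors counted by a restriction of depth $i+1$ agree up to $c$. The same
argument without the parent proves~(c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:independent}]
Let $u$ and $v$ be the roots of the two branches. The four trees have the form
$T_{st}=P_sWQ_t$, where $\sigma_1$ replaces $P_0$ by $P_1$ and $\sigma_2$
replaces $Q_0$ by $Q_1$. If the two arcs are reverses of each other, $W$ is a
single edge. We must show that $\delta=0$.

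If $\ell>2q$, each node is at distance more than $q$ from all of $P_s$ or from
all of $Q_t$. Its membership in $C$ is then independent of $s$ or of $t$,
respectively, so its contributions to $\delta$ cancel.

Now let $\ell\le2q$, and assume the lemma for all larger distances. Put
$k=d_{\ell+1}$, so that $d_\ell-1=k+q+1$. Let $\kappa^u$ and $\kappa^v$ be the
colors of index $k+q+1$ of the arcs from $u$ and from $v$ into $W$. By
Lemma~\ref{lem:exchange} they are the same in all four trees, and both arcs are
heavy for this index. Hence the root of each $P_s$ has at least $m$ arcs of
color $\kappa^u$ inside $P_s$. Choose the branches behind $2c$ of them. Choose
$2c$ branches of color $\kappa^v$ in each $Q_t$ in the same way.

\emph{Step 1: swaps further out preserve $\delta$.} Apply a $k$-swap at an arc
of $P_s$ that points away from $u$, in both $T_{s0}$ and $T_{s1}$. The tree
$T_{s1}$ arises from $T_{s0}$ by a $k$-swap at the arc that enters $v$ from $W$.
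The two swapped branches are disjoint, and their roots are at distance more than
$\ell$. By induction $F(T_{s0})-F(T_{s1})$ is unchanged, and so is $\delta$. The
same holds for a $k$-swap inside $Q_t$. These swaps preserve the colors of index
$k$, so the argument can be repeated any number of times.

\emph{Step 2: targets.} Put $P_s^0=P_s$ and $Q_t^0=Q_t$. Let $P_s^{i+1}$ be $P_s$
with its chosen branches replaced by $c$ copies of $WQ_0^i$ and $c$ copies of
$WQ_1^i$. Define $Q_t^{i+1}$ symmetrically from $P_0^iW$ and $P_1^iW$.

For all $i$, the branch $WQ_t^i$ fits $\kappa^u$ and the branch $P_s^iW$ fits
$\kappa^v$. For $i=0$ this is witnessed by the trees $T_{st}$. For the inductive
step, carry out in $T_{s0}$ the replacement that defines $P_s^{i+1}$. By
Lemma~\ref{lem:exchange}, the arc from $v$ into $W$ keeps the color $\kappa^v$,
and the branch behind it is $P_s^{i+1}W$. The other side is symmetric.

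A second induction shows that $P_s^{i+1}$ and $P_s^i$ are isomorphic down to
depth $i$, and likewise $Q_t^{i+1}$ and $Q_t^i$. In particular,
$WQ_t^{q+1}\equiv_qWQ_t^q$.

\emph{Step 3: redundancy.} Apply Lemma~\ref{lem:convert} with $i=q$ to the chosen
branches. By $k$-swaps, we turn $P_s$ into a tree $P_s^*$ in which $c$ of them
are $\equiv_q$-equivalent to $WQ_0^q$ and the other $c$ to $WQ_1^q$. We obtain
$Q_t^*$ symmetrically. By Step~1, $\delta$ is unchanged.

The tree $Q_t^*$ differs from $Q_t^{q+1}$ only by the exchange of
$\equiv_q$-equivalent branches. Thus
\[
 WQ_t^*\equiv_qWQ_t^{q+1}\equiv_qWQ_t^q.
\]
In $P_s^*WQ_t^*$, the node $u$ therefore has $c$ further branches equivalent to
$WQ_t^*$. By Lemma~\ref{lem:types}(b), its arc into $W$ is redundant. By
symmetry, so is the arc from $v$ into $W$. Since $C$ has no coupling,
$\delta=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
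In this proof, hidden means $d$-hidden. For a nonempty connected set $U$ of
nodes, let $T_U$ consist of $U$ with the branch $B_e$ for each arc $e$ that
leaves $U$. It arises from $T$ by $d$-swaps, so the arcs inside $U$ keep their
colors of index $d$. We claim that, for an arc $e=(x,y)$ leaving $U$,
\begin{equation}\label{eq:step}
 F(T_{U\cup\{y\}})-F(T_U)=F(T_y)-F(T_e).
\end{equation}
If $e$ is not hidden, then $T_{U\cup\{y\}}=T_U$ and $T_y=T_e$.

Otherwise, let $\sigma$ be the $d$-swap that puts the default behind $e$. It
turns $T_{U\cup\{y\}}$ into $T_U$, and $T_y$ into $T_e$. The tree $T_y$ arises
from $T_{U\cup\{y\}}$ by a sequence of $d$-swaps: on each path from $y$ within
$U\cup\{y\}$, put the default behind the first hidden arc, if there is one. The
branches replaced in this way are disjoint from the branch behind $e$. By
Lemma~\ref{lem:independent}, none of these swaps changes the effect of $\sigma$
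on $F$. This proves~\eqref{eq:step}.

Now grow $U$ from a single node to the whole tree, and add up the
equations~\eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\emph{Lower bound.} Take a coupling and an $n\times n$ matrix $M$. For
$s,t\in\{0,1\}^n$, form a graph with a copy of $P_{s_i}$ rooted at a node $u_i$
for each $i$, a copy of $Q_{t_j}$ rooted at a node $v_j$ for each $j$, and a
copy of $W$ with ends $u_i,v_j$ whenever $M_{ij}=1$. For each root we reserve
enough nodes for either of its two trees, and leave unused nodes isolated and
unlabeled. Changing one bit of $s$ or $t$ then takes $O(1)$ updates.

Give the nodes of each copy of $P_{s_i}$ or $Q_{t_j}$ the types they have in
that tree alone. Give the inner nodes of the link between $u_i$ and $v_j$ their
types in $T_{s_it_j}$. By redundancy, the roots have the same types as in
$T_{s_it_j}$. Moreover, each arc from a root into a link repeats a combination
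of label and type that already occurs $c$ times at that root. So the assignment
is consistent, and it is $\tp$ by Lemma~\ref{lem:types}(a). The number of
instances of $C$ is therefore
\[
 \sum_i a_{s_i}+\sum_j b_{t_j}+\sum_{i,j}M_{ij}\,z_{s_it_j},
\]
where the constants $a_0,a_1,b_0,b_1$ count the instances among the reserved
nodes of a root, and $z_{00},\dots,z_{11}$ count those among the inner nodes of
$W$. We have $z_{00}-z_{01}-z_{10}+z_{11}=\delta$, and so
\[
 z_{s_it_j}=z_{00}+s_i(z_{10}-z_{00})+t_j(z_{01}-z_{00})+s_it_j\delta .
\]
Since $\delta\ne0$, the count and the row and column sums of $M$ yield the
integer $s^{\mathsf T}Mt$ in time $O(n)$. We thus solve OuMv with $O(n^2)$
operations on data of size $O(n^2)$. For $0<\varepsilon<1/2$, time
$O(N^{1/2-\varepsilon})$ per operation would give total time
$O(n^{3-2\varepsilon})$.

\medskip
\emph{A local formula.} Assume now that $C$ has no coupling. Again, hidden means
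$d$-hidden. In a tree, for $i\le q$, let $\cl_i(e)$ be the $\equiv_i$-class of
$B_e$. For a set $\tau$ of subconcepts, let $\nu_i(e,\tau)$ be the number of
nodes of $B_e$ within distance $i$ of the parent that get $C$ when the parent
has the set $\tau$. Thus $\nu_0(e,\tau)=0$.

If $e$ is hidden, these values are determined by $\kappa_d(e)$. If $e=(x,y)$ is
not hidden, then $\cl_0(e)$ is determined by $\lambda(e)$ and $\lambda(y)$. The
class $\cl_{i+1}(e)$ is determined by $\cl_0(e)$ and the numbers of arcs
$e'\ne\bar e$ from $y$ with each value of $\cl_i$. Furthermore,
\[
 \nu_{i+1}(e,\tau)=[C\in\tau']+\sum_{e'\neq\bar e\text{ from }y}\nu_i(e',\tau'),
\]
where $\tau'$ is the set at the root, determined by $\tau$ and $\cl_q(e)$, and
$[\,\cdot\,]$ is $1$ for a true statement and $0$ otherwise.

Let $\tau_x$ be the type of $x$ in $T_x$, and let $\tau_e$ be the type of the
parent of $B_e$ in $T_e$. By Lemma~\ref{lem:types}, $\tau_x$ is determined by
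$\lambda(x)$ and the numbers of arcs from $x$ with each value of $\cl_q$, and
$\tau_e$ is determined by $\cl_q(e)$ and $\cl_q(\bar e)$.

These rules make sense in every graph, and we use them there as definitions. Put
\[
 G(\I)=\sum_x\Bigl([C\in\tau_x]+\sum_{e\text{ from }x}\nu_q(e,\tau_x)\Bigr)
       -\sum_{\text{arcs }e}\nu_q(e,\tau_e).
\]
In Lemma~\ref{lem:formula}, the branch $B_e$ of an arc $e$ from $x$ occurs once
with a plus sign, in $T_x$, and once with a minus sign, in $T_e$. By
Lemma~\ref{lem:types}(b), its nodes at distance more than $q$ from the parent
cancel. Hence $F=G$ on trees, and so on disjoint unions of trees.

\medskip
\emph{From trees to graphs.} The function $H=F-G$ is a sum with one term for
each node. For some constant $\rho\ge1$, the term of $x$ depends only on the
subgraph within distance $\rho$ of $x$. Put $g=4\rho+2$.

Suppose first that $\I$ has no loop and no cycle of length at most $g$. Choose
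an edge, and let $\J$ be the subgraph induced by the nodes within distance
$2\rho$ of one of its endpoints. Then $\J$ is a tree. Deleting the edge affects
only the terms of nodes within distance $\rho$ of an endpoint, so it changes
$H(\I)$ and $H(\J)$ by the same amount. That amount is $0$, because $H$ vanishes
on forests. Deleting all edges in turn shows that $H(\I)=0$.

For arbitrary $\I$ we use a standard covering construction (cf.~\cite{Otto04}).
Take a letter $a_e=a_{\bar e}$ for each edge, including loops. Call a word
\emph{reduced} if adjacent letters differ. Each letter $a$ acts as an involution
on the reduced words of length at most $g$: it exchanges $\omega$ and $\omega a$
whenever both are such words, and fixes the rest. These involutions generate a
finite group $\Gamma$. A nonempty reduced word of length at most $g$ moves the
empty word, so it is not the identity of $\Gamma$.

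Let $\I'$ have a node $(x,\gamma)$ with label $\lambda(x)$ for each node $x$ and
each $\gamma\in\Gamma$. For each arc $e=(x,y)$, give it an arc from $(x,\gamma)$
to $(y,\gamma a_e)$ with label $\lambda(e)$. This graph has no loops. Each of
its cycles spells a reduced word equal to the identity, and so is longer
than~$g$. Thus $H(\I')=0$. The projection to $\I$ preserves labels and reverses,
and is bijective on the arcs from each node. It therefore preserves types,
colors, and all the values defined above. Hence $H(\I')=|\Gamma|\,H(\I)$, and
$F(\I)=G(\I)$.

\medskip
\emph{The algorithm.} We maintain the colors by Lemma~\ref{lem:maintain}. The
values $\cl_0,\dots,\cl_q,\nu_1,\dots,\nu_q$, in this order, form a constant
number of stages. We store them at the arcs. Each node also stores \emph{totals}
over the arcs from it: the number of arcs with each value of $\cl_i$, and the
sum of $\nu_i(e,\tau)$ for each $i$ and $\tau$. All numbers are polynomially
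bounded in $N$.

A value of $e=(x,y)$ is computed in constant time from $\kappa_d(e)$, from
earlier values of $e$ and $\bar e$, and, only if $e$ is not hidden, from
$\lambda(y)$ and earlier totals at $y$. The arcs into $y$ that are not hidden
are the reverses of the $(d-1)$-light arcs from $y$. There are boundedly many,
and we find them in the lists at $y$. By induction on the stages, an update
forces us to recompute only boundedly many values and totals. The same then
holds for the types $\tau_x$ and $\tau_e$, and for the terms of $G$, whose inner
sums are stored totals. We adjust $G$ by the changes of these terms and return
it when queried.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:insensitive}]
Write $f(S)=[w\in C^S]$ for a tree $S$ that contains $w$, and write $S+jB$ for
$S$ with $j$ copies of the branch $B$ attached at $u$. If $\ell\ge q$, all
changes are at distance more than $q$ from $w$, and there is nothing to prove.
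Let $\ell<q$, and assume the lemma for larger distances.

The hypotheses remain true when $\kappa$ is restricted to a smaller index. So we
may assume that $\kappa$ has index $g_\ell=k+q+1$, where $k=g_{\ell+1}+1$. Let
$\kappa'$ be the color of index $k$ that it determines. By
Lemma~\ref{lem:exchange}, attaching at $u$ branches that fit $\kappa'$ preserves
the colors of index $k$. Call two $\equiv_q$-classes \emph{adjacent} if they
contain branches $B_0$ and $B_1$ that fit $\kappa'$ and such that, behind an arc
of color $\kappa'$, one $k$-swap at a downward arc turns $B_0$ into $B_1$. This
relation is symmetric.

\emph{Claim.} Let $B_0,B_1$ be such branches, and let $S$ be $T$ or $T'$ with
additional branches at $u$ that fit $\kappa'$. If $S$ has at least $c$ branches
at $u$ that are $\equiv_q$-equivalent to $B_0$, then $f(S+cB_1)=f(S)$.

Suppose not, and put $S_j=S+cB_0+jB_1$ for $0\le j\le c$. By
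Lemma~\ref{lem:types}(b,c), the added copies of $B_0$ do not affect $f$. Hence
$f(S_0)\ne f(S_c)$. Write $B_t=WQ_t$, where the swap replaces $Q_0$ by $Q_1$,
and let $v$ be the corresponding end of $W$. The arc from $v$ into $W$ is
$(k-1)$-heavy. Its color $\kappa^v$ of index $k-1$ is the same in all copies of
$B_0$ and $B_1$.

From each $\equiv_q$-class that contains a branch fitting $\kappa^v$, choose one
such branch. Let $Q_t^*$ be $Q_t$ with $c$ copies of every chosen branch
attached at its root. Make this change at each copy of $v$ in $S_j$ in turn, and
call the result $S_j^*$. Each step preserves the colors of index $k-1$, by
Lemma~\ref{lem:exchange}. Each step also preserves $f$, by induction, since
$k-1=g_{\ell+1}$ and $v$ is at distance more than $\ell$ from $w$.

In $S_j^*$, the branch behind the arc from a copy of $v$ into $W$ fits
$\kappa^v$. So it is $\equiv_q$-equivalent to $c$ of the branches just attached,
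and that arc is redundant. Thus $S$ rooted at $u$, together with $w$, $W$,
$Q_0^*$ and $Q_1^*$, is a fan. This contradiction proves the claim.

By Lemma~\ref{lem:convert}, the classes of all branches that fit $\kappa$ lie in
one connected component $X$ of the adjacency relation. In $T$, more than $m$
branches at $u$ fit $\kappa$, so some class in $X$ occurs at least $c$ times at
$u$. Starting from this class and applying the claim along a spanning tree of
$X$, we add branches until every class in $X$ occurs at least $c$ times, without
changing $f$. We do the same for $T'$. The trees $T$ and $T'$ differ only in
branches at $u$ whose classes are in $X$ and which do not contain $w$. So the
two results have the same value of $f$, by Lemma~\ref{lem:types}(b,c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
\emph{Lower bound.} Take a fan. Let $j_0<c$ be the largest index such that
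$T_{j_0}$ and $T_c$ disagree on whether $w$ is in $C$. For a matrix $M$ and a
vector $t$, form a graph with a copy of $T_{j_0}$ for each row $i$, in which $u$
and $w$ are called $u_i$ and $w_i$. Add a copy of $Q_{t_j}$ with root $v_j$ for
each column $j$, and a copy of $W$ with ends $u_i,v_j$ whenever $M_{ij}=1$. As
before, changing one bit of $t$ takes $O(1)$ updates.

Put $h_i=\min(c,\,j_0+\sum_jM_{ij}t_j)$. Give the nodes of row $i$, and the inner
nodes of its links, the types of their counterparts in $T_{h_i}$. Give the nodes
of column $j$ their types in $Q_{t_j}$ alone. By redundancy, these are also
their types in the trees of the fan, and the assignment is consistent at $v_j$.
It is consistent at $u_i$, because the numbers of links of either kind agree up
to $c$ with those in $T_{h_i}$. Every other node has the same neighborhood as
its counterpart. So the assignment is $\tp$.

By the choice of $j_0$, a test at $w_i$ tells us whether $h_i=j_0$, that is,
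whether $(Mt)_i=0$. We thus solve OMv with $O(n^2)$ operations on data of size
$O(n^2)$, and conclude as for Theorem~\ref{thm:count}.

\emph{Upper bound.} Assume that $C$ has no fan. We maintain the colors of index
$d$ by Lemma~\ref{lem:maintain}. To test a node $w$, we build the part of the
unraveling at $w$ that is reached by at most $q$ steps along $d$-light arcs. At
each of its nodes of depth less than $q$, we attach $m+1$ copies of $Z_\kappa$
for each color $\kappa$ of a $d$-heavy arc from the corresponding node of the
graph. The result has bounded size and is built in constant time. We evaluate
$C$ at its root.

For correctness, take an unraveling at $w$ that is deep enough to preserve the
type of $w$ and the colors of index $d$ within distance $q$ of $w$. At each node
of depth less than $q$ visited by the algorithm, and for each heavy color
$\kappa$, replace the branches of that color that do not contain $w$ by $m+1$
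copies of $Z_\kappa$. Each replacement preserves the colors by
Lemma~\ref{lem:exchange}, and the answer by Lemma~\ref{lem:insensitive}. Within
distance $q$ of $w$, the resulting tree is the one built by the algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:syntax}]
Given a navigational concept, we materialize its stored concepts and roles, with
adjacency lists and degree counters. By induction on these expressions, an
update changes boundedly many facts in each, and the changes are found in
constant time. The only case that needs attention is
$R|_{S\sqcap\atmost{n}{R^-}{\top}}$. A node that enters or leaves the restricting
concept has at most $n$ incoming $R$-pairs before or after the update, and hence
boundedly many at both times. A test then evaluates the concept recursively,
following a role only after checking the bound on its degree.

Now let $C$ have no fan. By induction on the index, each arc color $\kappa$ is
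defined by a stored role $R_\kappa$, and each node color $\chi$ by a stored
concept $S_\chi$. Intersection of roles is expressible by difference, which
covers arc colors of index $0$. The concept $S_\chi$ is a Boolean combination of
concept names and concepts $\atleast{n}{R_\kappa}{\top}$. The arcs of color
$\kappa$ whose reverse carries the message $\chi$ form the role
$R_\kappa|_{S_\chi\sqcap\atmost{m}{R_\kappa^-}{\top}}$. Inverse and difference
then give the arc colors of the next index.

Put $\view_0(x)=\chi_d(x)$. Let $\view_{i+1}(x)$ consist of $\chi_d(x)$ and the
multiset of the pairs $(\kappa_d(e),\view_i(y))$ for the $d$-light arcs
$e=(x,y)$. Each $\view_i$ has finitely many values, each value is defined by a
navigational concept, and $\view_{i+1}(x)$ determines $\view_i(x)$.

Suppose the test algorithm of Theorem~\ref{thm:test} enters $x$ from $z$ with
$i\ge1$ steps left. The tree that it builds below $x$ is determined by
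$\view_i(x)$ and the pair $(\kappa_d(x,z),\view_{i-1}(z))$. Indeed, $\chi_d(x)$
gives the label and the heavy colors. If $(x,z)$ is light, we delete one
occurrence of that pair from the multiset, and induction applies to the
remaining ones. It follows that the answer at $w$ is determined by $\view_q(w)$.
So $C$ is equivalent to a finite union of navigational concepts.

The last sentence of the theorem now follows from Theorem~\ref{thm:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
We first bound the depth of a witness. In a coupling, $u$ and $v$ are at distance
at most $2q$, since otherwise $\delta=0$ as in the proof of
Lemma~\ref{lem:independent}. Delete all nodes at distance more than $3q+1$
from~$u$. This preserves the types within distance $2q+1$ of $u$, and hence
redundancy. It also preserves $\delta$, to which only the inner nodes of $W$
within distance $q$ of $u$ contribute.

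In a fan, $v$ is within distance $q$ of $w$. Otherwise $T_0$ and $T_c$, cut off
at that distance, would differ at most in having $c$ or $2c$ copies of one
branch. Deleting all nodes at distance more than $2q+1$ from $w$ therefore
leaves a fan.

Next we bound the degrees. Consider the branches at some node, within one of the
constituent trees, that contain none of the distinguished nodes. Call two of
them \emph{alike} if they have the same entering label and their roots have
equal types wherever they occur in the trees $T_{st}$, respectively $T_j$. Since
$c$ is given in unary, this equivalence has at most exponentially many classes.
If $c+2$ branches are alike, deleting one or two of them preserves all remaining
types and the required redundancy. A fan thus remains a fan. In a coupling, let
two of these branches contribute $\delta_1$ and $\delta_2$ to $\delta$. The
numbers $\delta-\delta_1$, $\delta-\delta_2$ and $\delta-\delta_1-\delta_2$
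cannot all be $0$, so one of the three deletions leaves a coupling.

It therefore suffices to search for witnesses of polynomial depth and exponential
degree. We guess the constituent trees depth-first, and with each node its
polynomially many types in the trees $T_{st}$ or $T_j$. The copies of $WQ_t$ in
a fan are represented once and counted with their multiplicity at $u$. For the
nodes on the current path and for the distinguished nodes, we keep counters that
check consistency and redundancy. We also keep the running value of $\delta$,
which has polynomially many bits. This takes nondeterministic polynomial space,
and Savitch's theorem gives the upper bound.

For the lower bound, recall that satisfiability of $\mathcal{ALC}$ concepts is
\textsc{PSpace}-hard, and that a satisfiable concept holds at the root of a
finite tree~\cite{SS91}. Given such a concept $C_0$, put
$C=C_0\sqcap\exists p.A$ with $p$ and $A$ fresh, so that $c=1$. If $C_0$ is
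unsatisfiable, then $C$ is always empty and has neither a coupling nor a fan.

Otherwise let $C_0$ hold at the root $z$ of a tree $S$ without $p$ and $A$. Let
$Q_t$ have a root that is in $A$ iff $t=1$, with two copies of $S$ whose roots
are its $p$-predecessors. One of these two gets a further $p$-successor, which
is in $A$. For a coupling, take $P_s=Q_s$, and let $W$ be $S$ with $p$-arcs from
$z$ to the two ends. Then $z$ is in $C$ iff $s=1$ or $t=1$, so $\delta=-1$. For
a fan, take $P=S$ and $w=z$, and let $W$ be a single $p$-edge from $u$ to $v$.
In both cases, the required arcs are redundant because one of the two copies of
$z$ has the same type as $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
For a role name or inverse role name $r$, let $D_r$ be the conjunction of the
concepts $\atmost{n}{r}{\top}$ in $\K$, or $\top$ if there are none. The role
\[
 p_\K=\bigl((p|_{D_{p^-}})^-|_{D_p}\bigr)^-
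\]
contains the pairs $(x,y)$ of $p$ with $x$ in $D_p$ and $y$ in $D_{p^-}$. Let
$C_\K$ be $C$ with each $p$ replaced by $p_\K$. Let $\I_\K$ be $\I$ with each
$p$ reinterpreted as $p_\K^{\I}$. Then $C_\K^{\I}=C^{\I_\K}$ and
$\I_\K\models\K$. Moreover, $\I_\K=\I$ whenever $\I\models\K$. So an algorithm
for $C_\K$ solves the corresponding problem for $C$ under $\K$.

Conversely, an update of $\I$ changes only boundedly many facts of $\I_\K$.
Indeed, only the nodes named in the update can enter or leave some $D_r$, and
such a node has at most $n+1$ outgoing $r$-pairs, where $n$ is the least bound
on $r$. We find the changed facts in constant time with adjacency lists and
counters. We pass them to an algorithm for $C$ under $\K$, deletions first.
Since removing facts preserves $\K$, all intermediate states satisfy it.

The two problems thus reduce to each other with constant overhead per operation
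and without increasing the size of the data. Theorems~\ref{thm:count}
and~\ref{thm:test} complete the proof.
\end{proof}

\end{document}
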